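# How Much Do Exact Evaluations Help in Optimizing Smooth Functions in an RKHS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar and Javidi (2020) studied the noisy maximization of a function on $[0,1]^D$ that lies in both an RKHS ball and a Hölder ball of order $s$. We determine how far the simple regret on this class can be improved by removing the noise. Suppose that accuracy $\varepsilon$ requires about $\varepsilon^{-(p+2)}$ noisy evaluations. Let $\varepsilon^{-p_{\rm ran}}$ and $\varepsilon^{-p_{\rm det}}$ be the numbers of exact evaluations required by randomized and deterministic algorithms. For every stationary kernel we prove
$$\frac{2p}{p+2}\le p_{\rm ran}\le p\le p_{\rm det}\le\min\Big\{\frac Ds,\ \frac{p(p+2)}2,\ p+2\Big\}.$$
Each inequality is attained, for all $s$, $D$ and $p\in(0,D/s]$. In particular, exact evaluations can give deterministic algorithms no improvement on the noisy rate, and this is possible precisely when $D\ge4s$. Neither assumption produces this effect on its own. Randomized algorithms always save the full factor $\varepsilon^{-2}$.

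## 1 Introduction

An algorithm seeks the maximum of an unknown function $f$ on $\mathcal X=[0,1]^D$. It chooses $x_1,\dots,x_n$ adaptively, observes $y_t=f(x_t)+\eta_t$, and recommends a point $z_n$. Its simple regret is $\max f-f(z_n)$, and its cumulative regret is $\sum_t(\max f-f(x_t))$.

Shekhar and Javidi (2020) impose two conditions on $f$ at once: bounded norm in a reproducing kernel Hilbert space (RKHS), and bounded Hölder norm of order $s$. Their algorithm, LP-GP-UCB, queries random points in the cells of a partition. Its simple regret is bounded by the smaller of two terms. One is $\tilde O(\gamma_n/\sqrt n)$, where $\gamma_n$ is the maximum information gain. The other depends on smoothness and is at best $\tilde O(n^{-s/(2s+D)})$.

We ask how much better one can do on this class without noise. For a Hölder ball or a Matérn ball there is a simple rule. A cost of $\varepsilon^{-(p+2)}$ evaluations becomes $\varepsilon^{-p}$, whether or not the queries are random. We show that on the class of Shekhar and Javidi this rule can fail in both directions, and we find by how much.

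**Notations.** We write $\|\cdot\|_K$ for the norm of the RKHS $\mathcal H_K$, and $s=k+\alpha$ for the order of the Hölder space $\mathcal C^{k,\alpha}$, where $0<\alpha\le1$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken over $\mathcal X$, and $\|\cdot\|_\pi$ is the $L^2(\pi)$ norm. We set $\mathrm e(t)=\exp(2\pi it)$. Constants $c,C>0$ may change between occurrences and do not depend on $n$ or $\varepsilon$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. The accuracy $\varepsilon$ is always small.

### 1.1 Overview of Results

**Assumption 1.** The kernel $K$ is known and continuous, with $K(x,x)\le1$. For known constants $B,L>0$, the objective satisfies **(A1.1)** $\|f\|_K\le B$ and **(A1.2)** $\|f\|_{\mathcal C^{k,\alpha}}\le L$.

Let $\mathcal F$ be the resulting class, which is convex and symmetric. We compare three minimax expected simple regrets over $\mathcal F$:

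- $\mathcal S_n^{\rm noisy}$, for randomized algorithms and i.i.d. $N(0,\sigma^2)$ noise with $\sigma>0$ fixed;
- $\mathcal S_n^{\rm ran}$, for randomized algorithms and exact values;
- $\mathcal S_n^{\rm det}$, for deterministic algorithms and exact values.

Define
$$p=\inf\{q\ge0:\mathcal S_n^{\rm noisy}=O(n^{-1/(q+2)})\},\qquad p_{\rm ran}=\inf\{q>0:\mathcal S_n^{\rm ran}=O(n^{-1/q})\},$$
and define $p_{\rm det}$ in the same way as $p_{\rm ran}$. Our contributions are as follows.

- We prove the inequalities in the abstract for every stationary kernel (Theorem 1).
- We construct stationary kernels that attain the upper limit on $p_{\rm det}$ (Proposition 2). They allow a peak to be hidden from any small set of points by a correction at a finer scale.
- We construct stationary kernels that attain the lower limit on $p_{\rm ran}$ (Proposition 3). On these, randomization reduces the regret by a further factor of about $\sqrt n$.

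### 1.2 Related Work

**Noisy evaluations.** Each assumption is well understood separately. Scarlett et al. (2017) proved lower bounds for the Matérn and squared exponential kernels, and Lee and Javidi (2025) treated further isotropic families. Ma and Scarlett (2026) proved a cumulative regret lower bound of $\tilde\Omega(\sqrt{n\gamma_n})$ for general kernels. Liu et al. (2021) attained the optimal rate on Hölder balls.

**Exact evaluations.** Randomization does not improve the rate $n^{-s/D}$ on Hölder balls (Novak, 1988), or the rate $n^{-\nu/D}$ on Matérn balls (Bull, 2011). Salgia et al. (2024) and Iwazaki and Takeno (2025) study cumulative regret in this setting.

The closest work is Krieg (2026), who compares randomized and deterministic optimization on general convex symmetric classes and shows that determinism can be very costly. The existence of a gap for some such class is therefore not new. Our contribution is the sharp relation of both exact rates to the noisy rate under Assumption 1, with stationary examples in every fixed dimension.

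**Techniques.** We borrow several ideas.

- Definition 1 is a modulus of continuity in the sense of Donoho (1994). Repeated sampling of a residual appears in Wasilkowski and Woźniakowski (2007).
- Lemma 3 uses the regularized design and normalized features of Ma and Scarlett (2026).
- Lemma 5 is ridge leverage sampling (Alaoui and Mahoney, 2015). We combine it with uniform approximation as in Temlyakov (2021).
- Gaussian priors in Monte Carlo lower bounds follow Heinrich (1992).
- Hiding a peak by erasing its small tails underlies the misspecification lower bounds of Du et al. (2020) and Lattimore et al. (2020). Here the erasing function must itself satisfy both assumptions, without making the noisy problem harder.

## 2 The Residual Sampling Algorithm

One quantity governs both the noisy problem and our randomized algorithm.

**Definition 1.** Let $m(\varepsilon)$ be the least integer $m\ge1$ for which some probability measure $\pi$ on $\mathcal X$ satisfies
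$$\|h\|_\infty\le\varepsilon+\sqrt m\,\|h\|_\pi\qquad\text{for all }h\in\mathcal F.\tag{1}$$

The uniform measure on a fine grid shows that $m(\varepsilon)$ is at most polynomial in $1/\varepsilon$. By (1), evaluation at $x$ is dominated on the span of $\mathcal F$ by the sum of two seminorms: $\varepsilon$ times the gauge of $\mathcal F$, and $\sqrt m\|\cdot\|_\pi$. The Hahn–Banach theorem therefore gives weights $w_x\in L^2(\pi)$ with
$$\|w_x\|_\pi^2\le m,\qquad\Big|h(x)-\int w_xh\,d\pi\Big|\le\varepsilon\quad(h\in\mathcal F).\tag{2}$$

**Inputs.** The algorithm takes $\varepsilon$, a noise level $\sigma\ge0$, and $m,\pi,(w_x)$ as above. It also takes a finite uniform $\varepsilon$-net $\mathcal N\subset\mathcal F$, and a grid $G_0$ of polynomial size on whose cells every $f\in\mathcal F$ varies by at most $\varepsilon$.

**Steps of the Algorithm.** Set $g_0=0$ and $I=\lceil\log_2(L/\varepsilon)\rceil$. For $i=0,\dots,I-1$:

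- Query $Cm(1+\sigma^2/\varepsilon^2)\log(1/\varepsilon)$ independent points $X_t\sim\pi$.
- For each $x\in G_0$, compute a median-of-means estimate $\hat h(x)$ from the numbers $w_x(X_t)(y_t-g_i(X_t))$.
- Let $g_{i+1}$ minimize $\max_{G_0}|g-g_i-\hat h|$ over $g\in\mathcal N$.

Finally, recommend a maximizer of $g_I$.

**Lemma 1.** *The algorithm has expected simple regret $O(\varepsilon)$. Conversely, for $\sigma>0$, if $\mathcal S_n^{\rm noisy}<\varepsilon/20$ then $m(\varepsilon)\le C(1+n\varepsilon^2)$. Consequently*
$$p=\limsup_{\varepsilon\to0}\frac{\log m(\varepsilon)}{\log(1/\varepsilon)}\qquad\text{and}\qquad p_{\rm ran}\le p.$$

*Proof.* Put $t_0=L$ and $t_{i+1}=t_i/2+7\varepsilon$, so that $t_i\ge\varepsilon$. Suppose that $\|f-g_i\|_\infty\le t_i$. By (2), the numbers used for $\hat h(x)$ have second moment at most $m(t_i^2+\sigma^2)$, and mean within $2\varepsilon$ of $(f-g_i)(x)$. With probability at least $1-\varepsilon^2$ we therefore have $|\hat h-(f-g_i)|\le t_i/4+2\varepsilon$ on $G_0$.

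Some member of $\mathcal N$ then has discrepancy at most $t_i/4+3\varepsilon$, which gives $\|f-g_{i+1}\|_\infty\le t_{i+1}$. Since $t_I\le15\varepsilon$, the first claim follows.

For the converse, take an algorithm with regret at most $\varepsilon/20$. Let $\pi$ be the average law of its queries on the zero function, and set $\tau=\sigma/(5\sqrt n)$. If $h\in\mathcal F$ and $\|h\|_\pi\le\tau$, the runs on $\pm h$ are within total variation $1/10$ of the run on zero, by Pinsker's inequality.

By Markov's inequality, the recommendation on zero is then $\varepsilon/2$-optimal for both $h$ and $-h$ with probability at least $0.6$. Hence $\max h-\min h\le\varepsilon$. Rescaling a general $h\in\mathcal F$ gives $\|h\|_\infty\le\varepsilon+(1+\varepsilon/\tau)\|h\|_\pi$.

The last two assertions follow by counting queries with $\sigma>0$ and with $\sigma=0$. ∎

## 3 Regret Analysis

**Theorem 1.** *Under Assumption 1, every kernel satisfies $p_{\rm ran}\le p$ and $p_{\rm det}\le\min\{D/s,\,p+2\}$. If $K$ is stationary on $\mathbb R^D$, then*
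$$\frac{2p}{p+2}\le p_{\rm ran}\le p\le p_{\rm det}\le\min\Big\{\frac Ds,\ \frac{p(p+2)}2,\ p+2\Big\}.\tag{3}$$

*Proof outline.* By (1), a deterministic algorithm only needs to determine $f$ in $L^2(\pi)$ to accuracy $\delta\approx\varepsilon^{1+p/2}$. About $\delta^{-2}$ points suffice in any RKHS ball, and about $\delta^{-p}$ suffice if $K$ is stationary. For the lower bounds, we find inside $\mathcal F$ a linear model with amplitude about $\varepsilon$ and effective dimension about $\varepsilon^{-p}$. Appendix C gives the full proof.

**Remark 1.** A Hölder ball alone has $p=p_{\rm ran}=p_{\rm det}=D/s$. If $K$ is stationary and (A1.2) follows from (A1.1), then again $p_{\rm det}=p$ (Appendix C.2). So for stationary kernels, $p_{\rm det}>p$ requires both constraints to be active.

### 3.1 Regret bounds for specific kernels

We now show that no inequality in (3) can be improved.

#### 3.1.1 Matérn kernels

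The two inner inequalities are attained by a known example.

**Proposition 1** (after Bull, 2011). *For $0<q\le D/s$, the Matérn kernel with $\nu=D/q$ has $p_{\rm ran}=p=p_{\rm det}=q$.*

*Proof.* Its RKHS is the Sobolev space of order $\nu+D/2$. This embeds in every Hölder space of order below $\nu$, so a regular grid gives $p_{\rm det}\le q$. Since $\nu\ge s$, the class $\mathcal F$ contains $2(n+1)$ bumps of height $cn^{-\nu/D}$ with disjoint supports. A run on the zero function misses at least half of them, so $p_{\rm ran}\ge q$. Now apply (3). ∎

#### 3.1.2 Extremal kernels

**Proposition 2.** *Let $0<q<D/s$ and $q_*=\min\{D/s,\ q(q+2)/2,\ q+2\}$. There is a stationary kernel, independent of $n$, for which*
$$\mathcal S_n^{\rm noisy}=\tilde\Theta(n^{-1/(q+2)}),\qquad\mathcal S_n^{\rm ran}=\tilde O(n^{-1/q}),\qquad\mathcal S_n^{\rm det}=\tilde\Omega(n^{-1/q_*}).$$
*Thus $p=q$ and $p_{\rm det}=q_*$. Every deterministic algorithm also has worst-case cumulative regret $\tilde\Omega(n^{1-1/q_*})$ with exact values.*

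The endpoint $q=D/s$ has $q_*=q$ and is covered by Proposition 1.

**Proposition 3.** *Let $0<q\le D/s$. There is a stationary kernel with $p=p_{\rm det}=q$ and $\mathcal S_n^{\rm ran}=\tilde O(n^{-1/q-1/2})$. Thus $p_{\rm ran}=2q/(q+2)$.*

*Proof outline.* In Proposition 2, a peak of height $\varepsilon$ built from $d$ random frequencies has tails of size about $\varepsilon/\sqrt d$. The Hölder constraint lets functions this small use much higher frequencies. A sparse random set of those frequencies can cancel the tails on any prescribed small set.

In Proposition 3, each frequency band of $f$ equals its own convolution with a flat polynomial. A random sample then carries information about every point at once. Appendix B gives both proofs.

### 3.2 Summary of Improvements

The table lists the exponent of $1/\varepsilon$ in the number of evaluations required.

| Kernel | Noisy | Exact, deterministic | Exact, randomized |
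|---|---|---|---|
| Matérn | $q+2$ | $q$ | $q$ |
| Proposition 2 | $q+2$ | $q_*$ | at most $q$ |
| Proposition 3 | $q+2$ | $q$ | $2q/(q+2)$ |

**Corollary 1.** *A stationary kernel with $p_{\rm det}=p+2$ exists if and only if $D\ge4s$.*

*Proof.* By (3), equality forces $p\ge2$ and $D/s\ge p+2$. Conversely, take $q=2$ in Proposition 2. ∎

For example, let $D=4$, $s=1$ and $q=2$. The smoothness bound of Shekhar and Javidi is $\tilde O(n^{-1/6})$, and the optimal noisy rate is $\tilde\Theta(n^{-1/4})$. With exact values, deterministic algorithms remain at $\tilde\Theta(n^{-1/4})$, which grid search achieves without using the kernel. Residual sampling achieves $\tilde O(n^{-1/2})$.

The cumulative regrets separate as well. Exploring for $n^{2/3}$ rounds and then committing gives $\tilde O(n^{2/3})$, against $\tilde\Omega(n^{3/4})$ for every deterministic algorithm.

## 4 Conclusion and Future Work

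For stationary kernels, we found the smallest and largest gains from exact evaluations under simultaneous RKHS and Hölder constraints. Our results count evaluations only, and the extremal kernels are purpose-built. We leave open **(1)** the sharp bound on $p_{\rm det}$ for non-stationary kernels with $p<2$, **(2)** the sharp limits for isotropic kernels, and **(3)** the full analogue of (3) for cumulative regret.

## References

- Alaoui, A. E. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.
- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Du, S. S., Kakade, S. M., Wang, R. and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.
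- Heinrich, S. (1992). Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity* 8.
- Iwazaki, S. and Takeno, S. (2025). Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. *ICML*.
- Krieg, D. (2026). Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642.
- Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Lee, M. and Javidi, T. (2025). Consequences of kernel regularity for bandit optimization. arXiv:2512.05957.
- Liu, Y., Wang, Y. and Singh, A. (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*.
- Ma, C. and Scarlett, J. (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
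- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.
- Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.
- Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. AMS* 10.
- Salgia, S., Vakili, S. and Zhao, Q. (2024). Random exploration in Bayesian optimization: order-optimal regret and computational efficiency. *ICML*.
- Scarlett, J., Bogunovic, I. and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Shekhar, S. and Javidi, T. (2020). Multi-scale zero-order optimization of smooth functions in an RKHS. arXiv:2005.04832.
- Temlyakov, V. (2021). On optimal recovery in $L_2$. *J. Complexity* 65.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wasilkowski, G. W. and Woźniakowski, H. (2007). The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.* 76.

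## Appendix A. Preliminaries

**Cited results.** We use three standard facts.

- *Median of means.* From $O((1+v/t^2)\log(1/\delta))$ independent samples of variance at most $v$, one can estimate the mean within $t$ with probability at least $1-\delta$.
- *Matrix Chernoff bound* (Tropp, 2012). Take $N$ i.i.d. positive semidefinite $M\times M$ matrices with mean $I$ and norm at most $b$. Their average dominates $I/2$ with probability at least $1-M\exp(-N/(8b))$.
- *Sparse Fourier recovery* (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorems 6.9 and 12.31). Draw $\lceil CN\log^4M\rceil$ independent uniform characters of an abelian group of large order $M$. With probability at least $3/4$, every $N$-sparse complex vector minimizes the $\ell_1$ norm among vectors with the same Fourier coefficients at those characters.

**Stationary kernels.** By Bochner's theorem, $K(x,y)=\int\mathrm e(\xi\cdot(x-y))\,d\mu(\xi)$ for a symmetric measure $\mu$ of mass at most one. The members of $\mathcal H_K$ are the restrictions to $\mathcal X$ of the functions $\operatorname{Re}\int V(\xi)\mathrm e(\xi\cdot x)\,d\mu$. The norm is the least possible $\|V\|_{L^2(\mu)}$.

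Suppose that $(\xi,Z)$ is random and the law of $\xi$ is at most $A\mu$. Conditioning on $\xi$ gives
$$\big\|\operatorname{Re}\mathbb E[Z\,\mathrm e(\xi\cdot x)]\big\|_K^2\le A\,\mathbb E|Z|^2.\tag{4}$$

**Bumps.** Fix smooth functions $b_0,b_1,b_2$ on $\mathbb R^D$, with Fourier transforms of size $O(\exp(-c|\xi|^{1/2}))$, such that:

- $0\le b_0\le1$, $b_0(0)=1$, and $b_0$ is supported in $[-1/4,1/4]^D$;
- $b_1\ge0$ vanishes outside $(-1,1)^D$, and its integer translates sum to one;
- $b_2$ is supported in $[0,1]^D$, has integral one, and has vanishing moments of orders $1,\dots,k$.

All three can be built from $\exp(-1/(1-t^2))$ by affine changes of variable, convolution with an indicator, multiplication by a polynomial, and tensor products.

**Deterministic algorithms.** For a finite set $X\subset\mathcal X$, let $\rho(X)=\sup\{\|h\|_\infty:h\in\mathcal F,\ h|_X=0\}$. Classically,
$$\inf_{|X|\le n+1}\rho(X)\le\mathcal S_n^{\rm det}\le4\inf_{|X|\le n}\rho(X).\tag{5}$$
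For the lower bound, let $X$ consist of the queries and recommendation on the zero function. The algorithm behaves identically on $\pm h$ whenever $h|_X=0$. This also bounds its worst-case cumulative regret below by $n\rho(X)$. For the upper bound, maximize any $g\in\mathcal F$ that fits the data, and note that $(f-g)/2\in\mathcal F$.

**Translates.** Suppose that all translates of a nonzero $\mathbb Z^D$-periodic function $h$ lie in $\mathcal F$. For any $\pi$, averaging shows that some translate has $L^2(\pi)$ norm at most $\|h\|_2$. Hence
$$m(\|h\|_\infty/2)\ge\|h\|_\infty^2/(4\|h\|_2^2).\tag{6}$$

**Low frequencies.** For $\omega\in\{\pm1\}^D$, let $\mathcal X_\omega=\prod_iI_{\omega_i}$, where $I_1=[0,1/2]$ and $I_{-1}=(1/2,1]$. With $\tau=c\varepsilon^{1/s}$, define
$$T_\omega f(x)=\int f\big(x+\tau(\omega_1y_1,\dots,\omega_Dy_D)\big)\,b_2(y)\,dy.$$
For $x\in\mathcal X_\omega$ this uses only values in $\mathcal X$. Set $r=C\tau^{-1}\log^2(1/\varepsilon)$ with $C$ large. Let $H_r$ be the RKHS whose spectral measure is $\mu$ restricted to $|\xi|\le r$.

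**Lemma 2.** *Let $K$ be stationary and $A=1+D(1+1/s)$.*

*(a) For $f\in\mathcal F$, the part $u_\omega$ of $T_\omega f$ with frequencies $|\xi|\le r$ satisfies $\|u_\omega\|_{H_r}\le C$. On $\mathcal X_\omega$ we have $|f-T_\omega f|\le\varepsilon$ and $|T_\omega f-u_\omega|\le\varepsilon^A$.*

*(b) There is $\beta=\beta(\varepsilon)\ge1$, polylogarithmic in $1/\varepsilon$, such that $u/\beta\in\mathcal F$ whenever $\|u\|_{H_r}\le1$ and $\|u\|_\infty\le2\varepsilon$.*

*Proof.* (a) Taylor's theorem and the moment conditions give $|f-T_\omega f|\le CL\tau^s\le\varepsilon$. Represent $f$ by $V$ with $\|V\|_{L^2(\mu)}\le B$. The operator $T_\omega$ multiplies $V(\xi)$ by a factor of modulus at most $C\exp(-c|\tau\xi|^{1/2})$. The remaining claims follow from Cauchy–Schwarz.

(b) On $\mathbb R^D$ we have $|\partial^au|\le(2\pi r)^{|a|}$. Take any subcube of $\mathcal X$ of side $1/(2\pi r)$ and rescale it to the unit cube. There, a Taylor polynomial of degree $J=O(\log(1/\varepsilon))$ approximates $u$ and its derivatives up to order $k+1$ within $\varepsilon$.

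This polynomial is bounded by $3\varepsilon$. Markov's polynomial inequality therefore gives $|\partial^au|\le C\varepsilon(J^2r)^{|a|}$ on $\mathcal X$ for $|a|\le k+1$. Thus $\|u\|_{\mathcal C^{k,\alpha}}\le C\varepsilon(J^2r)^s$, which is polylogarithmic. Also $\|u\|_K\le1$. ∎

## Appendix B. Proofs of Propositions 2 and 3

### B.1 Proof of Proposition 2

**Step 1: frequencies.** For each sufficiently large integer $\ell$, set
$$R=2^\ell,\qquad R'=2^{\lceil\ell(1+q/2)\rceil},\qquad d=\lceil R^{sq}\rceil,\qquad N=\lfloor R^{sq_*}/2\rfloor.$$
The three terms defining $q_*$ give, in order,
$$N<R^D,\qquad N\le(R')^{sq},\qquad N\le dR^{2s}.\tag{7}$$

Draw a list $\Lambda$ of $d$ uniform elements of $\{0,\dots,R-1\}^D$. Let $\Lambda'$ be the set obtained from $\lceil CN\ell^4\rceil$ uniform draws from $\{0,\dots,R'-1\}^D$. All draws are independent, also across levels. With probability at least $1/2$, both of the following hold.

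1. The function $P(j)=d^{-1}\sum_{\zeta\in\Lambda}\mathrm e(\zeta\cdot j/R)$ satisfies $|P(j)|\le C\sqrt{\ell/d}$ for all $j\not\equiv0\pmod R$.
2. Any function on at most $2^DN$ points of $\mathbb Z_{R'}^D$ extends, with the same sup norm, to a function $g(i)=\sum_{\zeta\in\Lambda'}c_\zeta\,\mathrm e(\zeta\cdot i/R')$.

Property 1 follows from Hoeffding's inequality and a union bound. For property 2, let $E$ be the space of such functions $g$, with the sup norm, and let $J$ be the prescribed set. Sparse Fourier recovery says that $\ell_1(J)\to\ell_1(\mathbb Z_{R'}^D)/E^\perp=E^*$ is an isometry. By duality, restriction maps the unit ball of $E$ onto that of $\ell_\infty(J)$.

We condition each level on properties 1 and 2.

**Step 2: the kernel.** Let $\varpi(v)\propto\exp(-c|v|^{1/2})$ be a probability distribution on $\mathbb Z^D$. Choose $c$ so that $|\hat b_0(v+y)|$ and $|\hat b_1(v+y)|$ are at most $C\varpi(v)$ for $y\in[0,1]^D$.

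Independently take $\zeta$ uniform in $\Lambda$, $\zeta'$ uniform in $\Lambda'$, and $v,v'\sim\varpi$. Put
$$\xi_\ell=\zeta+Rv,\qquad\xi'_\ell=\zeta'+Rv+R'v'.$$
Let $\mu$ be the probability mixture of the laws of $\pm\xi_\ell$ and $\pm\xi'_\ell$, with weights proportional to $\ell^{-2}$. It defines a continuous periodic stationary kernel.

**Step 3: upper bound on $m$.** Take $T=C\log^2(1/\varepsilon)$, so that the frequencies generated with $|v|>T$ or $|v'|>T$ have total mass at most $\varepsilon^2$. Let $Z_\varepsilon$ count the frequencies of norm at most $r$ generated with $|v|,|v'|\le T$, summed over all levels. Lemma 2(a) and Cauchy–Schwarz give, for $f\in\mathcal F$,
$$\|f\|_\infty\le2\varepsilon+C\sum_{|\xi|\le r}|\hat f(\xi)|\le C\varepsilon+C\sqrt{Z_\varepsilon}\,\|f\|_2.$$

Conditioning at most doubles the expected count at each level. Using (7) and $0<sq<D$,
$$\mathbb EZ_\varepsilon\le CT^{2D}\sum_\ell\Big[R^{sq}\min\{1,(r/R)^D\}+\ell^4(R')^{sq}\min\{1,(r/R')^D\}\Big]=\tilde O(\varepsilon^{-q}).$$
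By Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_\varepsilon=\tilde O(\varepsilon^{-q})$ along $\varepsilon=2^{-j}$. Fix such a realization. Since $m$ is monotone, $m(\varepsilon)=\tilde O(\varepsilon^{-q})$.

**Step 4: hiding a peak.** Let $X\subset\mathcal X$ have at most $N$ points. Since $N<R^D$, some $\theta\in\{0,\dots,R-1\}^D$ has the following property: $b_0(Rx-j)=0$ for all $x\in X$ and all $j\equiv\theta\pmod R$. Define
$$U(x)=\sum_{j\in\mathbb Z^D}P(j-\theta)\,b_0(Rx-j),$$
$$W(x)=\Big(\sum_{j\in\mathbb Z^D}b_0(Rx-j)\Big)\sum_{i\in\mathbb Z^D}g(i)\,b_1(R'x-i).$$

We choose $g$ as follows. Whenever $x\in X$, $b_0(Rx-j)\ne0$ and $b_1(R'x-i)\ne0$, prescribe $g(i)=P(j-\theta)$. These prescriptions are consistent, because $|Ri/R'-j|_\infty\le1/4+R/R'<1/2$, so $i$ modulo $R'$ determines $j$ modulo $R$.

At most $2^DN$ values are prescribed, and all have $j\not\equiv\theta$. Properties 1 and 2 thus provide $g$ with spectrum in $\Lambda'$ and $|g|\le C\sqrt{\ell/d}$.

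The translates of $b_1$ sum to one, so $h=\operatorname{Re}(U-W)$ vanishes on $X$. Moreover $h(\theta/R)\ge1-C\sqrt{\ell/d}\ge1/2$.

**Step 5: the two norms.** The supports of the translates have bounded overlap, so
$$\|h\|_{\mathcal C^{k,\alpha}}\le CR^s+C\sqrt{\ell/d}\,(R')^s\le C\sqrt\ell\,R^s.$$
Poisson summation gives
$$U(x)=\frac1d\sum_{\zeta\in\Lambda}\sum_v\mathrm e(-\zeta\cdot\theta/R)\,\hat b_0(v+\zeta/R)\,\mathrm e((\zeta+Rv)\cdot x),$$
$$W(x)=\sum_{\zeta\in\Lambda'}\sum_{v,v'}c_\zeta\,\hat b_0(v)\,\hat b_1(v'+\zeta/R')\,\mathrm e((\zeta+Rv+R'v')\cdot x).$$
By Parseval's identity, $\sum|c_\zeta|^2\le C\ell/d$. Applying (4) with $A=C\ell^2$, and then (7), yields
$$\|\operatorname{Re}U\|_K^2\le C\ell^2,\qquad\|\operatorname{Re}W\|_K^2\le C\ell^2|\Lambda'|\,\ell/d\le C\ell^7R^{2s}.$$

Thus $c\ell^{-4}R^{-s}h\in\mathcal F$, and $\rho(X)\ge c\ell^{-4}R^{-s}$. Choose the first level with $N\ge n+1$. Then (5) and its proof give both deterministic lower bounds.

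**Step 6: lower bound on $m$.** The same norm estimates show that every translate of $c\ell^{-4}R^{-s}\operatorname{Re}U$ lies in $\mathcal F$. We have $\|\operatorname{Re}U\|_\infty=1$ and $\|U\|_2^2\le R^{-D}+C\ell/d\le C\ell/d$. By (6) and monotonicity, $m(\varepsilon)=\tilde\Omega(\varepsilon^{-q})$.

Lemma 1 now gives the noisy and randomized rates, and Theorem 1 gives $p_{\rm det}\le q_*$. ∎

### B.2 Proof of Proposition 3

**The kernel.** Let $\nu=D/q\ge s$. Tensor products of Rudin–Shapiro polynomials (Rudin, 1959) provide, for each $j\ge1$, signs $a_j(v)$ indexed by $v\in\{0,\dots,2^j-1\}^D$ such that
$$\sup_x\Big|\sum_va_j(v)\,\mathrm e(v\cdot x)\Big|\le2^{(j+1)D/2}.$$
After a global sign change, $S_j=\{v:a_j(v)=1\}$ has at least $2^{jD-1}$ elements.

For $2^{t-1}\le j<2^t$, put $c_j=2^t(4j+1)$ and $Q_j=2^{2t+2}\le16j^2$. The residue classes $\pm c_j$ modulo $Q_j$ are pairwise disjoint. Indeed, the power of two dividing a member determines $t$. Its odd part modulo $2^{t+2}$ then determines the sign and $j$.

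Let $\Xi_j=c_je_1+Q_jS_j$, where $e_1$ is the first coordinate vector. Let $\mu$ give mass $c2^{-2\nu j}/|S_j|$ to each point of $\pm\Xi_j$. Every $f\in\mathcal F$ has the form $2\operatorname{Re}\sum_jf_j$, where $f_j$ has spectrum in $\Xi_j$ and
$$\|f_j\|_2\le C2^{-\nu j-jD/2},\qquad\|f_j\|_\infty\le C2^{-\nu j}.\tag{8}$$
Since the residue classes are disjoint, $Q_j$ exact queries, taken modulo one, reveal a value of $f_j$:
$$f_j(x)=\frac1{Q_j}\sum_{l=0}^{Q_j-1}\mathrm e(-c_jl/Q_j)\,f(x+le_1/Q_j).$$

**Deterministic and noisy exponents.** A discrete Fourier transform recovers $f_j$ from $2^{jD}$ of its values. Recovering all bands with $2^{jD}\le M$ costs $\tilde O(M)$ queries and leaves uniform error $O(M^{-\nu/D})$. Hence $p_{\rm det}\le q$.

All translates of
$$cj^{-2s}2^{-\nu j}|S_j|^{-1}\sum_{\xi\in\Xi_j}\cos(2\pi\xi\cdot x)$$
lie in $\mathcal F$, because the frequencies are $O(j^22^j)$ and $\nu\ge s$. So (6) gives $p\ge q$. Theorem 1 then gives $p=p_{\rm det}=q$.

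**The randomized algorithm.** Define $W_j(x)=\sum_va_j(v)\,\mathrm e((c_je_1+Q_jv)\cdot x)$. Its Fourier coefficients equal one on $\Xi_j$. Thus, for $Y$ uniform on $\mathcal X$,
$$\mathbb E[W_j(x-Y)f_j(Y)]=f_j(x),\qquad\mathbb E|W_j(x-Y)f_j(Y)|^2\le\|W_j\|_\infty^2\|f_j\|_2^2\le C2^{-2\nu j}.$$

Put $\varepsilon=M^{-\nu/D-1/2}$, and recover the bands with $2^{jD}\le M$ exactly. For each other band with $2^{-\nu j}\ge\varepsilon$, draw $O(M\log M)$ copies of $Y$. Apply median of means to the real and imaginary parts. With probability at least $1-\varepsilon$, this estimates every such $f_j$ within $C2^{-\nu j}/\sqrt M$ on the whole grid $G_0$ of Section 2.

These errors sum to $O(\varepsilon)$. By (8), so do the omitted bands. The best estimated grid point therefore has expected regret $O(\varepsilon)$, after $\tilde O(M)$ queries. The matching lower bound on $p_{\rm ran}$ is in Theorem 1. ∎

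## Appendix C. Proof of Theorem 1

Lemma 1 already gives $p_{\rm ran}\le p$.

### C.1 An effective dimension for stationary kernels

Fix $\varepsilon$, and let $\Phi$ be the feature map of $H_r$. It satisfies $\|\Phi(x)-\Phi(y)\|\le2\pi r|x-y|$. Choose a grid $G$ of size $O((r/\varepsilon)^D)$ and a rounding map $x\mapsto[x]\in G$ that preserves each $\mathcal X_\omega$, with $\|\Phi(x)-\Phi([x])\|\le\varepsilon$. For a measure $\pi$ on $G$, write $\Sigma_\pi=\int\Phi\otimes\Phi\,d\pi$.

**Lemma 3.** *There is $d=d(\varepsilon)\in[1,|G|]$ for which the following hold with $\lambda=\varepsilon^2/d$.*

*(a) Every sub-probability measure $\pi'$ on $G$ satisfies $\operatorname{tr}\Sigma_{\pi'}(\Sigma_{\pi'}+\lambda)^{-1}\le2d$.*

*(b) If $d>1$, there are a random point $\theta\in G$ and a $(2\pi r/\varepsilon)$-Lipschitz map $\Psi:\mathcal X\to H_r$ such that*
$$\|\Psi(x)\|\le2,\qquad\|\Psi(\theta)\|=1,\qquad\mathbb E\,\Psi(\theta)\otimes\Psi(\theta)\preceq I/d,$$
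*and $(\varepsilon/\beta)\langle w,\Psi(\cdot)\rangle\in\mathcal F$ whenever $\|w\|\le1$.*

*Proof.* For $\lambda>0$, let $\pi$ maximize $\log\det(I+\Sigma_\pi/\lambda)$ over probability measures on $G$, and write $\Sigma=\Sigma_\pi$. First-order optimality gives
$$\langle\Phi(x),(\Sigma+\lambda)^{-1}\Phi(x)\rangle\le d_\lambda:=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\qquad(x\in G),\tag{9}$$
with equality on the support of $\pi$. By strict concavity, $\Sigma$ is unique and depends continuously on $\lambda$.

If $d_{\varepsilon^2}\le1$, take $\lambda=\varepsilon^2$ and $d=1$. Otherwise, since $d_\lambda\le|G|$, some $\lambda<\varepsilon^2$ satisfies $\lambda d_\lambda=\varepsilon^2$. In that case take $d=d_\lambda$.

For (a), monotonicity and (9) give
$$\operatorname{tr}\Sigma_{\pi'}(\Sigma_{\pi'}+\lambda)^{-1}\le\operatorname{tr}(\Sigma_{\pi'}+\Sigma)(\Sigma_{\pi'}+\Sigma+\lambda)^{-1}\le\operatorname{tr}(\Sigma_{\pi'}+\Sigma)(\Sigma+\lambda)^{-1}\le2d.$$

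For (b), take $\theta\sim\pi$ and $\Psi=d^{-1/2}(\Sigma+\lambda)^{-1/2}\Phi$. The stated bounds follow from (9) and $\|\Psi(x)-\Psi(y)\|\le\|\Phi(x)-\Phi(y)\|/\varepsilon$. The function $\varepsilon\langle w,\Psi\rangle$ has $H_r$ norm at most one and sup norm at most $2\varepsilon$, so Lemma 2(b) applies. ∎

**Lemma 4.** *For stationary $K$, we have $p=\limsup_{\varepsilon\to0}\log d(\varepsilon)/\log(1/\varepsilon)$.*

*Proof.* Suppose that $d>1$, and put $h_\theta=(\varepsilon/\beta)\langle\Psi(\theta),\Psi\rangle\in\mathcal F$. Then $h_\theta(\theta)=\varepsilon/\beta$, and $\mathbb E\,h_\theta(x)^2\le4\varepsilon^2/(\beta^2d)$ for every $x$. Hence $m(\varepsilon/(2\beta))\ge d/16$. This is also true when $d=1$.

For the other direction, let $\pi_\omega$ maximize the same determinant, with the same $\lambda$, over $G\cap\mathcal X_\omega$. Its optimality condition and Lemma 3(a) give, for $u\in H_r$,
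$$u(x)^2\le2d\|u\|_{\pi_\omega}^2+2\varepsilon^2\|u\|_{H_r}^2\qquad(x\in G\cap\mathcal X_\omega).$$
Apply this to $u_\omega$ from Lemma 2(a). Since $\sqrt d\,\varepsilon^A=O(\varepsilon)$, we obtain $|f|\le C\varepsilon+C\sqrt d\,\|T_\omega f\|_{\pi_\omega}$ on $\mathcal X_\omega$.

By Jensen's inequality, $\|T_\omega f\|_{\pi_\omega}\le C\|f\|_{\pi'_\omega}$. Here $\pi'_\omega$ is the law of $x+\tau(\omega_iy_i)_i$, where $x\sim\pi_\omega$ and $y$ has density proportional to $|b_2|$. Averaging the measures $\pi'_\omega$ gives $m(C\varepsilon)\le Cd$. Lemma 1 completes the proof. ∎

### C.2 Deterministic upper bounds

**Lemma 5.** *Let $\pi$ be a probability measure, $\varphi$ a bounded measurable map into $\mathbb R^M$, and $\lambda>0$. Put $\Sigma=\int\varphi\varphi^\top d\pi$ and $d_0=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. There is a set $X$ of $O((d_0+1)\log(2M))$ points such that, for all $w$,*
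$$\|\langle w,\varphi\rangle\|_\pi^2\le4\max_{x\in X}\langle w,\varphi(x)\rangle^2+\lambda\|w\|^2.$$

*Proof.* We may assume $d_0>0$. Sample points with density $a(x)=\frac12+\varphi(x)^\top(\Sigma+\lambda)^{-1}\varphi(x)/(2d_0)$ relative to $\pi$. The matrices
$$(\Sigma+\lambda)^{-1/2}\big(\varphi(x)\varphi(x)^\top/a(x)+\lambda I\big)(\Sigma+\lambda)^{-1/2}$$
have mean $I$ and norm at most $2d_0+1$. By the matrix Chernoff bound, their average dominates $I/2$ for some sample of the stated size. The claim follows because $1/a\le2$. ∎

Fix $\varepsilon$, take $m=m(\varepsilon)$ and $\pi$ from (1), and set $\delta=\varepsilon/\sqrt m\ge\varepsilon^{1+p/2+o(1)}$. Suppose that a feature map $\varphi$, of dimension polynomial in $1/\varepsilon$, satisfies the following:
$$\text{for every }h\in\mathcal F\text{ there is }w\text{ with }\|w\|\le C\text{ and }\|h-\langle w,\varphi\rangle\|_\infty\le C\delta.\tag{10}$$

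Apply Lemma 5 with some $\lambda\le\delta^2$. Any $h\in\mathcal F$ that vanishes on the resulting set has $\|h\|_\pi\le C\delta$, and so $\|h\|_\infty\le C\varepsilon$ by (1). By (5), $\tilde O(d_0+1)$ exact queries then give regret $O(\varepsilon)$. We make two choices of $\varphi$.

*Any kernel.* Round $x$ to a point $x'$ of a polynomial-size grid on whose cells members of $\mathcal F$ vary by at most $\delta$. Take $\varphi(x)=K(\cdot,x')$ and $\lambda=\delta^2$. Then (10) holds and $d_0\le\delta^{-2}$. Thus $p_{\rm det}\le p+2$.

*Stationary kernels.* Use Lemmas 2 and 3 at accuracy $\delta$, with $\lambda=\delta^2/d(\delta)$. For $x\in\mathcal X_\omega$, let $\varphi(x)$ be $\Phi([x])$ placed in the $\omega$-th of $2^D$ orthogonal copies of $H_r$. Lemma 2(a) gives (10). The covariance is block diagonal, so Lemmas 3(a) and 4 give $d_0\le2^{D+1}d(\delta)\le\delta^{-p-o(1)}$. Thus $p_{\rm det}\le p(p+2)/2$.

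Finally, local polynomial interpolation on a regular grid $X$ of about $n$ points gives $\rho(X)\le Cn^{-s/D}$. Thus $p_{\rm det}\le D/s$.

*Proof of Remark 1.* Suppose that $\mathcal F$ is the whole RKHS ball. Round $\pi$ to a grid of polynomial size, which changes $\varepsilon$ in (1) by at most a constant factor. Then (1) gives $u(x)^2\le Cm(\|u\|_\pi^2+\delta^2\|u\|_K^2)$ for all $u\in\mathcal H_K$. Apply Lemma 5 on the support of $\pi$, with $\varphi(x)=K(\cdot,x)$ and $\lambda=\delta^2$. Now $d_0\le Cm$, and hence $p_{\rm det}\le p$. The reverse inequality is proved next.

### C.3 Lower bounds

Let $K$ be stationary, and use Lemma 3(b) at any $\varepsilon$ with $d>1$.

**Deterministic algorithms.** Let $|X|\le d/2$, and let $\Pi$ project onto the span of $\Psi(X)$. Since $\mathbb E\|\Pi\Psi(\theta)\|^2\le1/2$, some $\theta$ gives a vector $w=(I-\Pi)\Psi(\theta)$ with $1/2\le\|w\|^2\le1$. The function $(\varepsilon/\beta)\langle w,\Psi\rangle$ vanishes on $X$ and is at least $\varepsilon/(2\beta)$ at $\theta$.

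By (5), a bound $\mathcal S_n^{\rm det}=O(n^{-1/q})$ therefore forces $d(\varepsilon)=\tilde O(\varepsilon^{-q})$. Lemma 4 gives $p\le p_{\rm det}$.

**Randomized algorithms.** The operator $\mathbb E\,\Psi(\theta)\otimes\Psi(\theta)$ has trace one and rank at most $|G|$. Eigenvalues below $1/(2|G|)$ contribute at most $1/2$ to the trace. Hence the eigenvalues in some dyadic interval have sum $\kappa\ge c/\log(1/\varepsilon)$. Let $d'$ be their number. Then $\kappa d\le d'\le|G|$, and each of them is at most $2\kappa/d'$.

Let $\Psi'$ be the projection of $\Psi$ onto the corresponding eigenspace. The event $\|\Psi'(\theta)\|^2\ge\kappa/2$ has probability at least $\kappa/2$. Condition $\theta$ on this event. Then
$$\mathbb E\,\Psi'(\theta)\otimes\Psi'(\theta)\preceq4I/d'.\tag{11}$$

Let $g$ be an independent standard Gaussian vector in the eigenspace. The dimension $d'$ and the Lipschitz constant of $\Psi'$ are polynomial in $1/\varepsilon$. A union bound over a fine net therefore gives
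$$\sup_x|\langle g,\Psi'(x)\rangle|\le A_0:=C\sqrt{\log(1/\varepsilon)}$$
with probability at least $0.9$. Set $t=6A_0/\kappa$ and $b=\varepsilon/(5\beta\sqrt{d'})$. Compare the random objectives
$$f_0=b\langle g,\Psi'\rangle,\qquad f_1=b\langle g+t\Psi'(\theta),\Psi'\rangle.$$

Fix an algorithm with $n+1\le d'/(100t^2)$, and treat its recommendation as an extra query. Apply Gram–Schmidt to the queried feature vectors. Each new direction $v$ is determined by the past and the algorithm's randomness. Given these and $\theta$, the newly observed coordinate is $N(0,1)$ under $f_0$ and $N(t\langle\Psi'(\theta),v\rangle,1)$ under $f_1$.

Under $f_0$ the directions are independent of $\theta$. The chain rule and (11) thus bound the divergence of the two runs by $2t^2(n+1)/d'\le1/50$. Their total variation distance is at most $0.1$.

Consequently, the following statements hold in the run on $f_1$.

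- With probability at least $0.8$, we have $f_1(z_n)\le bA_0$.
- With probability at least $0.9$, we have $f_1(\theta)\ge b(t\kappa/2-A_0)=2bA_0$.
- With probability at least $0.9$, we have $\|g\|\le4\sqrt{d'}$. Since $t\le\sqrt{d'}$, this implies $f_1\in\mathcal F$.

All three hold with probability at least $0.6$. Therefore
$$\mathcal S_n^{\rm ran}\ge0.6\,bA_0=\tilde\Omega\big(\varepsilon/\sqrt{d'}\big)\qquad\text{whenever }n+1\le d'/(100t^2).$$

Now suppose that $\mathcal S_n^{\rm ran}=O(n^{-1/q})$ with $q<2$. Either $d'$ is polylogarithmic, or the largest admissible $n$ gives $(d')^{1/q-1/2}=\tilde O(1/\varepsilon)$. In both cases $d\le d'/\kappa=\tilde O(\varepsilon^{-2q/(2-q)})$.

Lemma 4 yields $p\le2q/(2-q)$, that is, $q\ge2p/(p+2)$. For $q\ge2$ this inequality is automatic. Hence $p_{\rm ran}\ge2p/(p+2)$, which completes the proof of Theorem 1. ∎
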